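\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\ii}{\mathbf i}
\newcommand{\jj}{\mathbf j}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\varepsilon}
\newcommand{\si}{\sigma}
\newcommand{\ga}{\gamma}
\newcommand{\de}{\delta}

\title{Which finite stochastic games have constant payoff\\ for all evaluations?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} Consider a finite zero-sum stochastic game whose rewards are averaged with arbitrary weights, the largest of which tends to $0$. The game has the general constant-payoff property if some asymptotically optimal strategies yield the limit value on every fraction of the game. Oliu-Barton proposed explicit Markov strategies for this purpose, notably in absorbing games. We determine exactly the transition functions for which these strategies succeed for every reward function and initial state. The condition, which we call rigidity, can be checked on pure stationary strategies. Under rigidity the error is polynomial in the largest weight, and every pair of optimal strategies has constant payoff as well. We also prove that a given game has the general constant-payoff property if and only if its weighted values converge. A six-state example shows that, under convergence alone, all pairs of exactly optimal strategies may fail to have constant payoff.

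\tableofcontents

\section{Introduction}

\paragraph{Model.} In a stochastic game (Shapley \cite{Sh}), two opponents jointly control a state variable. At stage $m$ they observe the state $k_m\in K$ and the past, and simultaneously choose actions $i_m\in I$ and $j_m\in J$. Player~2 pays $g_m:=g(k_m,i_m,j_m)$ to Player~1, and $k_{m+1}$ is drawn from $q(\cdot\,|\,k_m,i_m,j_m)$. The sets $K,I,J$ are finite throughout. An \emph{evaluation} is a sequence $\theta=(\theta_m)_{m\ge1}$ of nonnegative weights with sum $1$, and the payoff of the $\theta$-game is the expectation of $\sum_m\theta_mg_m$. The $\la$-discounted game corresponds to $\theta_m=\la(1-\la)^{m-1}$. We let $\|\theta\|:=\max_m\theta_m$ tend to $0$, with no monotonicity or regularity assumption on $\theta$.

\paragraph{Selected past results.} Write $v^k_\theta$ for the value of the $\theta$-game with initial state $k$, and $v^k_\la$ in the discounted case. By Bewley and Kohlberg \cite{BK}, $v_\la$ has a Puiseux expansion near $0$, hence a limit $v$. The theorem of Mertens and Neyman \cite{MN} implies that $v_\theta\to v$ along nonincreasing evaluations. Ziliotto \cite{Z} extended the convergence to evaluations of suitably small variation. For absorbing games, $\|\theta\|\to0$ suffices (Cardaliaguet, Laraki and Sorin \cite{CLS}, and \cite{Z}).

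\paragraph{The constant-payoff property.} Sorin, Venel and Vigeral \cite{SVV} conjectured that, under suitable nearly optimal strategies, the expected payoff collected during an initial fraction $t$ of the game is close to $tv^k$. Catoni, Oliu-Barton and Ziliotto \cite{COZ} proved this for all optimal strategies of discounted games. Ragel and Ziliotto \cite{RZ} obtained it with Markov strategies for finite horizons. Sorin and Vigeral \cite{SV} treated discounted absorbing games with compact action sets.

Arbitrary evaluations were studied by Oliu-Barton \cite{OB20}, whose paper is our starting point. His strategies play, at each stage, optimally for the discount rate given by the current weight divided by the remaining weight. We call them \emph{adapted}, borrowing a term from \cite{RZ}. Theorem~2.4 of \cite{OB20} asserts that they are asymptotically optimal and have constant payoff under two conditions $(H1)$ and $(H2)$ on $q$, which hold in absorbing games and in all games with two states. The later paper \cite{OB22} deals with absorbing games and with smooth games, a class defined through the transition rates under optimal play.

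The statement in \cite{OB20} needs a correction. Take the chain, discussed in \cite[Section~2.1]{Z}, that alternates between a state of reward $1$ and a state of reward $0$. It satisfies $(H1)$ and $(H2)$, and its limit value is $1/2$. Yet an evaluation carried by the odd stages gives payoff $0$ or $1$. So the problem is to identify the games in which the property holds.

\paragraph{Main results.} We solve this problem at two levels.
\begin{itemize}
\item \emph{Transition functions.} The adapted strategies are asymptotically optimal and have constant payoff, for every reward function and initial state, if and only if $q$ is \emph{rigid} (Theorem~\ref{thm:char}). Thus rigidity is the exact replacement for $(H1)$ and $(H2)$. It covers absorbing games, and many games that $(H1)$ and $(H2)$ exclude. Under a weaker condition, which involves $v$, we obtain an error $O(\|\theta\|^s)$ for any $s\in(0,1)$ such that $v_\la-v=O(\la^s)$. Under the same condition \emph{every} pair of optimal strategies has constant payoff, with a polynomial error (Theorem~\ref{thm:rate}).
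\item \emph{Individual games.} A game has the general constant-payoff property at $k$ if and only if $v_\theta^k$ converges as $\|\theta\|\to0$ (Theorem~\ref{thm:game}). In this generality the strategies cannot always be taken exactly optimal (Proposition~\ref{prop:ex}), in contrast with the discounted case.
\end{itemize}

\section{Stochastic games}

Let $(K,I,J,g,q)$ be a finite stochastic game. For $f\in\R^K$ put $qf(k,i,j):=\sum_\ell q(\ell\,|\,k,i,j)f^\ell$. Functions of $(i,j)$ are extended bilinearly to $\Delta(I)\times\Delta(J)$. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the $\ell^1$ norm.

\subsection{Strategies}
A \emph{strategy} assigns a mixed action to every history $h_m=(k_1,i_1,j_1,\dots,k_m)$. The strategy sets of the players are $\Sigma$ and $\mathcal T$, and $\E^k_{\si,\tau}$ is the expectation induced by $(\si,\tau)$ and $k_1=k$. A strategy is \emph{stationary} if it depends only on $k_m$. A pair of pure stationary strategies $(\ii,\jj)\in I^K\times J^K$ turns the state into a Markov chain with transitions $q(\cdot\,|\,\ell,\ii(\ell),\jj(\ell))$.

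\subsection{The cumulated payoffs}
For $t\in[0,1]$, let $\varphi(\theta,t)\in\N\cup\{\infty\}$ be the first $n\ge1$ with $\theta_1+\dots+\theta_n\ge t$. The payoff cumulated up to time $t$ is
\[
\ga^k_\theta(\si,\tau;t):=\E^k_{\si,\tau}\Big[\sum\nolimits_{m=1}^{\varphi(\theta,t)}\theta_mg_m\Big],
\]
and the payoff of the $\theta$-game is $\ga^k_\theta(\si,\tau):=\ga^k_\theta(\si,\tau;1)$.

\subsection{Optimal and asymptotically optimal strategies}
A strategy is \emph{optimal} in the $\theta$-game from $k$ if it guarantees $v^k_\theta$. Both players have optimal strategies. A family of pairs $(\si(\theta),\tau(\theta))$ is \emph{asymptotically optimal} at $k$ if
\[
\liminf_{\|\theta\|\to0}\ \inf_{\tau\in\mathcal T}\ga^k_\theta(\si(\theta),\tau)\ \ge\ v^k\ \ge\
\limsup_{\|\theta\|\to0}\ \sup_{\si\in\Sigma}\ga^k_\theta(\si,\tau(\theta)).
\]

\subsection{The general constant-payoff property}
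A family $(\si(\theta),\tau(\theta))$ has \emph{constant payoff} at $k$ if
\[
\lim_{\|\theta\|\to0}\ga^k_\theta(\si(\theta),\tau(\theta);t)=tv^k\qquad\forall t\in[0,1].
\]
The game has the \emph{general constant-payoff property} at $k$ if some family is asymptotically optimal and has constant payoff at $k$.

\paragraph{The adapted strategies.} By \cite{Sh,BK}, there are stationary strategies $(x_\la,y_\la)_{\la\in(0,1]}$, given by convergent Puiseux series near $0$, such that for every state $\ell$ the mixed actions $x^\ell_\la$ and $y^\ell_\la$ are optimal in the matrix game
\begin{equation}\label{eq:shapley}
\la\, g(\ell,\cdot,\cdot)+(1-\la)\,qv_\la(\ell,\cdot,\cdot),\qquad\text{whose value is }v^\ell_\la .
\end{equation}
Fix any such family. Let $(x_0,y_0)$ be its limit and $v_0:=v$, so that the above also holds for $\la=0$. Put
\[
w_m:=\sum_{r\ge m}\theta_r,\qquad \la_m:=\frac{\theta_m}{w_m}\qquad(\la_m:=0\text{ if }w_m=0).
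\]
The \emph{adapted strategies} $(\si^\theta,\tau^\theta)$ play $(x_{\la_m},y_{\la_m})$ at stage $m$.

\subsection{Main results}

Let $u\in\R^K$. A \emph{$u$-class} is a triple $(D,\ii,\jj)$, where $(\ii,\jj)$ is a pure stationary pair and $D$ is a recurrent class of its Markov chain on which $u$ is constant. Define
\[
E_u(k):=\{(\ii(k),\jj(k)) : (D,\ii,\jj)\text{ is a $u$-class and }k\in D\}\subset I\times J .
\]
In particular, $E_0(k)$ consists of the pairs of actions that can be played at $k$ by a pure stationary pair for which $k$ is recurrent.

\begin{definition}
The transition function $q$ is \emph{$u$-rigid} if the following conditions hold.
\begin{itemize}
\item[$(R1)$] If $(i,j),(i',j')\in E_u(k)$ and $i=i'$ or $j=j'$, then $q(\cdot\,|\,k,i,j)=q(\cdot\,|\,k,i',j')$.
\item[$(R2)$] Every $u$-class is aperiodic.
\end{itemize}
It is \emph{rigid} if it is $0$-rigid.
\end{definition}

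Every $u$-class is a $0$-class, so a rigid transition function is $u$-rigid for all $u$.

A \emph{restriction} of $q$ is obtained by keeping only nonempty sets of actions $I_\ell\subset I$ and $J_\ell\subset J$ at each state $\ell$. (To stay within the model, replace each deleted action by a copy of a retained one.)

\begin{theorem}\label{thm:char}
For a transition function $q$, the following are equivalent.
\begin{itemize}
\item[$(i)$] $q$ is rigid.
\item[$(ii)$] For every reward function and initial state, the adapted strategies are asymptotically optimal and have constant payoff.
\item[$(iii)$] For every restriction of $q$, reward function and initial state, the general constant-payoff property holds.
\item[$(iv)$] For every restriction of $q$, reward function and initial state, every family of pairs of optimal strategies has constant payoff.
\end{itemize}
\end{theorem}

The proof shows that the choice of $(x_\la,y_\la)$ in $(ii)$ is immaterial. Sufficiency of rigidity follows from a quantitative result that needs only $v$-rigidity.

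\begin{theorem}\label{thm:rate}
Consider a game with limit value $v$ whose transition function is $v$-rigid. Let $s\in(0,1)$ satisfy $\|v_\la-v\|=O(\la^s)$. There are $C,\alpha>0$ such that, for every evaluation $\theta$, every $k\in K$ and every $t\in[0,1]$:
\begin{itemize}
\item[$(a)$] $\ga^k_\theta(\si^\theta,\tau)\ge v^k-C\|\theta\|^s$ and $\ga^k_\theta(\si,\tau^\theta)\le v^k+C\|\theta\|^s$ for all $(\si,\tau)\in\Sigma\times\mathcal T$;
\item[$(b)$] $|\ga^k_\theta(\si^\theta,\tau^\theta;t)-tv^k|\le C\|\theta\|^s$;
\item[$(c)$] $|\ga^k_\theta(\si,\tau;t)-tv^k|\le C\|\theta\|^\alpha$ whenever $\si$ and $\tau$ are optimal in the $\theta$-game from $k$.
\end{itemize}
\end{theorem}

Such an $s$ always exists, by the Puiseux expansion. If $\|v_\la-v\|$ has exact order $\la^s$, the exponent in $(a)$ and $(b)$ is best possible: take a discounted evaluation and $t=1$. Our proof does not give an explicit $\alpha$.

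\begin{corollary}\label{cor}
The conclusions of Theorem~\ref{thm:rate} hold in each of the following cases.
\begin{enumerate}
\item Under every pure stationary pair, all recurrent classes are singletons. This includes absorbing games, and all games in which a state cannot be revisited once it is left.
\item There is a stochastic matrix $P$ with aperiodic recurrent classes such that each law $q(\cdot\,|\,k,i,j)$ either equals $P(k,\cdot)$ or gives positive probability to an absorbing state other than $k$.
\item The limit values $v^k$, $k\in K$, are pairwise distinct.
\end{enumerate}
\end{corollary}

Indeed, in cases 1 and 3 all $v$-classes are singletons, so every pair in $E_v(k)$ keeps the state at $k$. In case 2, every pair in $E_0(k)$ has transition $P(k,\cdot)$.

For a single game, rigidity is not necessary. For instance, if each player can force an immediate move to one and the same absorbing state, the other transitions do not matter. The exact condition is the following one.

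\begin{theorem}\label{thm:game}
A finite stochastic game has the general constant-payoff property at $k$ if and only if $v^k_\theta$ converges as $\|\theta\|\to0$.
\end{theorem}

Convergence of the values does not imply conclusion $(c)$ of Theorem~\ref{thm:rate}, even for well-chosen optimal pairs.

\begin{proposition}\label{prop:ex}
There is a game with six states in which $\|v_\theta-v\|\le2\|\theta\|$ for all $\theta$, but in which, at some initial state, no family of pairs of optimal strategies has constant payoff.
\end{proposition}

\section{Proofs}

The usual analysis of adapted strategies adds up the differences $\|v_{\la_{m+1}}-v_{\la_m}\|$, as in \cite{Z,RZ}. This sum is not controlled when $\theta$ is irregular. We show instead that, under rigidity, the \emph{law of the state} has bounded variation on each initial fraction $t<1$ of the game, whatever the opponent does.

Theorem~\ref{thm:rate} is proved in Sections~\ref{sec:rigid} to \ref{sec:opt}. Theorem~\ref{thm:char}, Theorem~\ref{thm:game} and Proposition~\ref{prop:ex} follow in this order.

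\subsection{Preliminaries}

Write $\de:=\|\theta\|$. In the proofs of Theorems~\ref{thm:rate} and \ref{thm:game} we assume $0\le g\le1$, which an affine change of the rewards allows. The letter $C$ denotes constants that do not depend on $\theta$, on the stage or on the strategies $\si,\tau$. Given $k$ and $(\si,\tau)$, we write $\E$ for $\E^k_{\si,\tau}$ and $\mu_m$ for the law of $k_m$. For $n\in\N\cup\{\infty\}$ put
\[
G_n=G_n(\si,\tau):=\E\Big[\sum\nolimits_{m<n}\theta_m(g_m-v^k)\Big].
\]
Thus $G_\infty=\ga^k_\theta(\si,\tau)-v^k$, and $|G_n-G_N|\le w_N$ for $n\ge N$. The first $\varphi(\theta,t)$ stages have total weight in $[t,t+\de]$. Hence, for every $N\in\N$,
\begin{equation}\label{eq:reduce}
\sup_{t\in[0,1]}|\ga^k_\theta(\si,\tau;t)-tv^k|\le\max_{n\le N}|G_n|+w_N+\de .
\end{equation}

Let $V^\ell_m$ be the value of the game that starts in state $\ell$ at stage $m$, with payoff $\sum_{r\ge m}\theta_rg_r$. The next two facts are standard.

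\begin{lemma}\label{lem:path}
Let $\si,\tau$ be optimal in the $\theta$-game from $k$. At every history $h_m$ of positive probability, $\si(h_m)$ and $\tau(h_m)$ are optimal in the matrix game $\theta_mg(k_m,\cdot,\cdot)+qV_{m+1}(k_m,\cdot,\cdot)$, whose value is $V_m^{k_m}$. Consequently
\[
\E\Big[\sum\nolimits_{m<n}\theta_mg_m\Big]=V^k_1-\langle\mu_n,V_n\rangle\qquad\forall n\ge1 .
\]
\end{lemma}

\begin{proof}
The continuation strategies after $h_m$ form a saddle point of the continuation game, since otherwise a player would gain by deviating after $h_m$ only. So they both guarantee $V_m^{k_m}$. Letting Player~2 play $j$ and then optimally, we get
$\theta_mg(k_m,\si(h_m),j)+qV_{m+1}(k_m,\si(h_m),j)\ge V_m^{k_m}$ for all $j$. The symmetric inequality holds for $\tau(h_m)$. The last formula follows by telescoping.
\end{proof}

\begin{lemma}\label{lem:env}
Let $A(z),x(z),y(z)$ be differentiable on an open interval, with $x(z),y(z)$ optimal in the matrix game $A(z)$. Then $x'(z)^\top A(z)y(z)=x(z)^\top A(z)y'(z)=0$.
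\end{lemma}

\begin{proof}
The function $r\mapsto x(r)^\top A(z)y(z)$ is maximal at $r=z$, and $r\mapsto x(z)^\top A(z)y(r)$ is minimal there.
\end{proof}

\subsection{Two estimates on the transitions}\label{sec:rigid}

In Sections~\ref{sec:rigid} to \ref{sec:opt}, $q$ is $v$-rigid. Set
\[
p(\ell,i,j):=\ind_{\{(i,j)\notin E_v(\ell)\}},\qquad p_m:=\E[p(k_m,i_m,j_m)] .
\]
By definition of $E_v(\ell)$,
\begin{equation}\label{eq:level}
p(\ell,i,j)=0\ \text{ and }\ q(\ell'\,|\,\ell,i,j)>0\quad\Longrightarrow\quad v^{\ell'}=v^\ell .
\end{equation}

The first estimate bounds the expected number of stages at which the actions lie outside $E_v$. It builds on the notion of end component of a Markov decision process \cite{dA}.

\begin{lemma}\label{lem:count}
There is $L>0$ such that, for every initial state, every pair of strategies and every $n\ge1$,
\[
\sum_{m<n}p_m\le L+L\sum_{m<n}\E\big[v^{k_m}(v^{k_m}-v^{k_{m+1}})\big].
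\]
\end{lemma}

\begin{proof}
Let $S$ be the set of triples $(\ell,i,j)$ such that $q(\cdot\,|\,\ell,i,j)$ is carried by $\{\ell':v^{\ell'}=v^\ell\}$. Let $\nu$ be a nonnegative measure on $S$ whose marginal $\bar\nu$ on $K$ satisfies
\[
\bar\nu=\sum_{(\ell,i,j)\in S}\nu(\ell,i,j)\,q(\cdot\,|\,\ell,i,j).
\]
We claim that $p=0$ on the support of $\nu$.

Consider the Markov chain on the support of $\bar\nu$ in which the actions at $\ell$ are drawn from $\nu(\ell,\cdot,\cdot)/\bar\nu(\ell)$. It has the invariant measure $\bar\nu$, so all its states are recurrent. Let $\nu(\ell,i,j)>0$ and let $D$ be the class of $\ell$. Since $\nu$ is carried by $S$, $v$ is constant on $D$. Select $(i,j)$ at $\ell$. At each other state of $D$, select a pair in the support of $\nu$ which, with positive probability, decreases the distance to $\ell$ in the graph of the chain. Under the resulting pure stationary pair, $D$ is closed and $\ell$ is accessible from all of $D$. So $\ell$ is recurrent and its class is contained in $D$. Hence $(i,j)\in E_v(\ell)$, which proves the claim.

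By Farkas' lemma, the claim gives $\psi\in\R^K$ with $p(\ell,i,j)\le\psi^\ell-q\psi(\ell,i,j)$ on $S$. Therefore, for $M$ large enough, all triples satisfy
\[
p(\ell,i,j)\le\psi^\ell-q\psi(\ell,i,j)+M\sum_{\ell'}q(\ell'\,|\,\ell,i,j)(v^{\ell'}-v^\ell)^2,
\]
because the last sum is positive outside $S$. Use the identity $(b-a)^2=b^2-a^2+2a(a-b)$, take expectations along the play, and add over $m<n$. The terms in $\psi$ and the squares telescope, and the lemma follows with $L=2\|\psi\|+2M$.
\end{proof}

The second estimate says that, as long as one player keeps a fixed action likely at each state, the state follows a fixed aperiodic chain up to an error of order $p$.

\begin{lemma}\label{lem:chain}
For every $\ii\in I^K$ there is a stochastic matrix $P$ on $K$ such that $\sum_{r\ge0}\|P^{r+1}-P^r\|<\infty$ and
\[
\|q(\cdot\,|\,\ell,x,y)-P(\ell,\cdot)\|_1\le\frac{4\,p(\ell,x,y)}{x(\ii(\ell))}
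\]
for all $\ell\in K$ and all mixed actions $x,y$ with $x(\ii(\ell))>0$.
\end{lemma}

\begin{proof}
If $(\ii(\ell),j)\in E_v(\ell)$ for some $j$, put $P(\ell,\cdot):=q(\cdot\,|\,\ell,\ii(\ell),j)$. By $(R1)$ this does not depend on $j$. Otherwise put $P(\ell,\ell):=1$. A recurrent class of $P$ that contains a state of the second kind is a singleton. Any other recurrent class is a $v$-class by \eqref{eq:level}, and is aperiodic by $(R2)$. Hence $P^r$ converges at a geometric rate.

Draw $(i,j)$ from $x\otimes y$. If both $(i,j)$ and $(\ii(\ell),j)$ belong to $E_v(\ell)$, then $q(\cdot\,|\,\ell,i,j)=P(\ell,\cdot)$ by $(R1)$. The complementary event has probability at most $p(\ell,x,y)+p(\ell,x,y)/x(\ii(\ell))$, which gives the bound.
\end{proof}

\subsection{The constant payoff for adapted strategies}\label{sec:adapted}

Let $\la_*\in(0,1)$ be a small number, independent of $\theta$, and let $N$ be the first stage with $w_N<\de/\la_*$. Then $\la_m\le\la_*$ for all $m<N$. Put $\kappa_m:=\|\mu_{m+1}-\mu_m\|_1$.

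\begin{proposition}\label{prop:var}
If $\la_*$ is small enough, then under $(\si^\theta,\tau)$, for every $\tau\in\mathcal T$,
\begin{equation}\label{eq:var}
\sum_{m<N}w_m\la_m^s(\la_m+\kappa_m)\le C\de^s .
\end{equation}
\end{proposition}

\begin{proof}
Choose $\ii$ with $x^\ell_0(\ii(\ell))\ge1/|I|$ for all $\ell$, and let $P$ be given by Lemma~\ref{lem:chain}. For small $\la_*$ we have $x^\ell_\la(\ii(\ell))\ge1/(2|I|)$ on $[0,\la_*]$. So $\xi_m:=\mu_{m+1}-\mu_mP$ satisfies $\|\xi_m\|_1\le8|I|\,p_m$ for $m<N$. By induction,
\[
\mu_{m+1}-\mu_m=\xi_m+\mu_1(P^m-P^{m-1})+\sum_{r<m}\xi_r(P^{m-r}-P^{m-r-1}).
\]
Hence there is $C_1$, independent of $\la_*$, such that
\begin{equation}\label{eq:kp}
\sum_{m<n}\kappa_m\le C_1\Big(1+\sum_{m<n}p_m\Big)\qquad\forall n\le N .
\end{equation}

Next, let $\ep:=\sup_{\la\le\la_*}\|v_\la-v\|$. Fix $m<N$ and put $e:=v_{\la_m}-v$. Since $x_{\la_m}$ is optimal in \eqref{eq:shapley} and $0\le g\le1$,
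\[
\E[v^{k_m}-v^{k_{m+1}}\mid h_m]\le\la_m+\E[e^{k_{m+1}}-e^{k_m}\mid h_m].
\]
Multiply by $v^{k_m}\in[0,1]$ and take expectations:
\begin{align*}
\E\big[v^{k_m}(v^{k_m}-v^{k_{m+1}})\big]
&\le\la_m+\E\big[v^{k_{m+1}}e^{k_{m+1}}-v^{k_m}e^{k_m}\big]+\E\big[(v^{k_m}-v^{k_{m+1}})e^{k_{m+1}}\big]\\
&\le\la_m+\ep\kappa_m+\ep p_m ,
\end{align*}
where the last term is bounded using \eqref{eq:level}. Lemma~\ref{lem:count} and \eqref{eq:kp} now give, for $n\le N$,
\[
\sum_{m<n}p_m\le L+L\ep C_1+L\sum_{m<n}\la_m+L\ep(C_1+1)\sum_{m<n}p_m .
\]
Take $\la_*$ so small that $L\ep(C_1+1)\le1/2$. The last term is then absorbed by the left-hand side, and \eqref{eq:kp} yields
\begin{equation}\label{eq:kl}
\sum_{m<n}\kappa_m\le C\Big(1+\sum_{m<n}\la_m\Big)\qquad\forall n\le N .
\end{equation}

Finally, put $c_m:=w_m^{1-s}$ for $m<N$, and $c_N:=0$. Multiply \eqref{eq:kl} by $c_{n-1}-c_n\ge0$ and add over $2\le n\le N$. We obtain $\sum_{m<N}c_m\kappa_m\le C(1+\sum_{m<N}c_m\la_m)$. Moreover
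\[
\sum_{m<N}c_m\la_m=\sum_{m<N}(w_m-w_{m+1})w_m^{-s}\le\int_0^1z^{-s}\,dz<\infty .
\]
Since $w_m\la_m^s=c_m\theta_m^s\le c_m\de^s$, this proves \eqref{eq:var}.
\end{proof}

Exchanging the players and replacing $g$ by $1-g$ preserves the hypotheses. We fix $\la_*$ small enough for Proposition~\ref{prop:var} to apply to both players, and inside the interval on which the Puiseux expansions are valid.

\paragraph{Proof of Theorem~\ref{thm:rate}$(a)$.}
Under $(\si^\theta,\tau)$, optimality in \eqref{eq:shapley} gives
\[
\theta_m\E[g_m]\ge\langle w_m\mu_m-w_{m+1}\mu_{m+1},\,v_{\la_m}\rangle .
\]
We have $\|w_m\mu_m-w_{m+1}\mu_{m+1}\|_1\le w_m(\la_m+\kappa_m)$ and $\|v_{\la_m}-v\|\le C\la_m^s$. By \eqref{eq:var}, replacing $v_{\la_m}$ by $v$ for all $m<N$ costs at most $C\de^s$ in total. The sum then telescopes, and
\begin{equation}\label{eq:lower}
G_n\ge w_n\big(v^k-\langle\mu_n,v\rangle\big)-C\de^s\qquad\forall n\le N .
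\end{equation}
As $w_N<\de/\la_*$, we get $G_\infty\ge G_N-w_N\ge-C\de^s$. The argument for Player~2 is symmetric. \qed

\paragraph{Proof of Theorem~\ref{thm:rate}$(b)$.}
Under $(\si^\theta,\tau^\theta)$, both \eqref{eq:lower} and its counterpart for Player~2 hold. So
\begin{equation}\label{eq:both}
|G_n|\le w_n|\langle\mu_n,v\rangle-v^k|+C\de^s\qquad\forall n\le N .
\end{equation}
To bound the first term we differentiate the discounted values, an idea used in \cite{COZ}. Let $Q_\la$ and $\bar g_\la$ be the transition matrix and the reward vector of $(x_\la,y_\la)$. For $0<\la\le\la_*$, \eqref{eq:shapley} and Lemma~\ref{lem:env} give
\[
v_\la=\la\bar g_\la+(1-\la)Q_\la v_\la,\qquad
v'_\la=\bar g_\la-Q_\la v_\la+(1-\la)Q_\la v'_\la .
\]
Put $u_\la:=v_\la-\la(1-\la)v'_\la$. Eliminating $\bar g_\la$, we find $Q_\la u_\la=v_\la-\la v'_\la=u_\la-\la^2v'_\la$. The Puiseux expansion shows that $\|\la v'_\la\|\le C\la^s$. Thus
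\[
\|u_\la-v\|\le C\la^s,\qquad\|Q_\la u_\la-u_\la\|\le C\la^{1+s}.
\]
These bounds also hold for $\la=0$ with $u_0:=v$, because $Q_0v=v$. Since $\mu_{m+1}=\mu_mQ_{\la_m}$, we have for $m<N$
\begin{align*}
|\langle\mu_{m+1}-\mu_m,v\rangle|
&\le|\langle\mu_{m+1}-\mu_m,v-u_{\la_m}\rangle|+|\langle\mu_m,Q_{\la_m}u_{\la_m}-u_{\la_m}\rangle|\\
&\le C\la_m^s(\kappa_m+\la_m).
\end{align*}
Add over $m<n$, and use $w_n\le w_m$ and \eqref{eq:var}. This gives $w_n|\langle\mu_n,v\rangle-v^k|\le C\de^s$ for $n\le N$. We conclude with \eqref{eq:both} and \eqref{eq:reduce}. \qed

\subsection{The constant payoff for optimal strategies}\label{sec:opt}

By $(a)$, the normalized continuation values are close to $v$ until near the end of the game. We need a one-stage estimate that holds for all such continuation values.

\begin{lemma}\label{lem:local}
There are $C>0$ and $\beta\in(0,1]$ with the following property. Let $\ell\in K$, $\rho\in(0,1]$, $0\le a\le\rho$ and $\|f-v\|\le\rho$. If $x,y$ are optimal in the matrix game $a\,g(\ell,\cdot,\cdot)+qf(\ell,\cdot,\cdot)$, then
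\[
|qv(\ell,x,y)-v^\ell|\le C\rho^\beta\big(a+p(\ell,x,y)\big).
\]
\end{lemma}

\begin{proof}
Fix $\ell$ and put $U:=qv(\ell,x,y)-v^\ell$ and $p:=p(\ell,x,y)$. By \eqref{eq:level}, $|U|\le p$. Let $\omega(\rho)\in[0,1]$ be the least nonnegative number such that $|U|\le\omega(\rho)(a+p)$ for all $(a,f,x,y)$ as in the statement. The function $\omega$ is nondecreasing and semi-algebraic, so it has a Puiseux expansion near $0$. It is therefore enough to show that $\omega(0+)=0$.

Suppose that $\omega(0+)>\ep>0$. Let $Z$ be the semi-algebraic set of all $(a,f,x,y)$ such that $a\ge0$, the mixed actions $x,y$ are optimal for $(a,f)$, and $|U|>\ep(a+p)$. Its closure contains a point $(0,v,\bar x,\bar y)$. By the curve selection lemma \cite[Proposition~8.1.13]{BCR}, there is a real-analytic curve $z\mapsto(a,f,x,y)(z)$ on $(-1,1)$ that passes through this point at $z=0$ and lies in $Z$ for $z>0$. Put $Q(z):=q(\cdot\,|\,\ell,x(z),y(z))$ and $\bar g(z):=g(\ell,x(z),y(z))$.

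The pair $(\bar x,\bar y)$ is optimal in $qv(\ell,\cdot,\cdot)$, whose value is $v^\ell$. Hence $U(0)=0$. Since $\ep(a+p)<|U|\le p$ for $z>0$, the analytic function $a+p$ vanishes at $0$ to some finite order $r\ge1$. As $a$ and $p$ are nonnegative, both are $O(z^r)$ as $z\downarrow0$.

Apply Lemma~\ref{lem:chain} with $\ii(\ell)$ in the support of $\bar x$. It gives $Q(z)-P(\ell,\cdot)=O(z^r)$, so $Q'(z)=O(z^{r-1})$ by analyticity. By Lemma~\ref{lem:env}, $a\bar g'+\langle Q',f\rangle=0$ for $z>0$. Since $f(z)-v=O(z)$,
\[
U'=\langle Q',v\rangle=\langle Q',v-f\rangle-a\bar g'=O(z^r).
\]
Thus $U=O(z^{r+1})$, which contradicts $|U|>\ep(a+p)$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:rate}$(c)$.}
We may assume that $\de$ is small, by enlarging $C$. If $w_m>0$, apply $(a)$ to the evaluation $(\theta_m,\theta_{m+1},\dots)/w_m$. This gives
\begin{equation}\label{eq:tail}
\|V_m-w_mv\|\le Cw_m^{1-s}\de^s .
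\end{equation}
Let now $N$ be the last stage with $w_N\ge\sqrt\de$, so that $w_N\le2\sqrt\de$. For $m<N$ we have $a_m:=\theta_m/w_{m+1}\le\sqrt\de$ and $\|V_{m+1}/w_{m+1}-v\|\le C\de^{s/2}$. Put $\alpha:=s\beta/2$. By Lemmas~\ref{lem:path} and \ref{lem:local}, almost surely,
\begin{equation}\label{eq:drift}
\big|\E[v^{k_{m+1}}-v^{k_m}\mid h_m]\big|\le\eta\,\big(a_m+p(k_m,\si(h_m),\tau(h_m))\big)\qquad\forall m<N,
\end{equation}
where $\eta=C\de^\alpha$. For small $\de$ we have $L\eta\le1/2$. Lemma~\ref{lem:count} then gives $\sum_{m<n}p_m\le2L+\sum_{m<n}a_m$ for $n\le N$. Also $w_n\sum_{m<n}a_m\le\sum_{m<n}\theta_m\le1$. Adding \eqref{eq:drift} over $m<n$, we get
\[
w_n|\langle\mu_n,v\rangle-v^k|\le(2L+2)\eta\qquad\forall n\le N .
\]
By Lemma~\ref{lem:path} and \eqref{eq:tail}, $|G_n|\le w_n|\langle\mu_n,v\rangle-v^k|+C\de^s$. The result follows from \eqref{eq:reduce}. \qed

\subsection{The necessity of rigidity}

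We prove Theorem~\ref{thm:char}. Every pure stationary pair of a restriction comes from a pure stationary pair of $q$, so restrictions of a rigid transition function are rigid. By Theorem~\ref{thm:rate}, $(i)$ implies $(ii)$, $(iii)$ and $(iv)$.

For the converse we use rewards of the form
\[
g^f(\ell,i,j):=f^\ell-qf(\ell,i,j),\qquad f\in\R^K .
\]
Their expected sums telescope. Summing by parts, every pair of strategies has a $\la$-discounted $g^f$-payoff of absolute value at most $2\la\|f\|$.

\begin{lemma}\label{lem:exploit}
Suppose that $q$ is not rigid. Possibly after exchanging the players, there are $k\in K$, $f\in\R^K$, $c>0$, $\si\in\Sigma$, $\jj\in J^K$ and evaluations $\theta^n$ with $\|\theta^n\|=1/n$ such that, for the reward $g^f$,
\[
\ga^k_{\theta^n}(\si,\jj)\ge c\qquad\forall n\ge1 .
\]
\end{lemma}

\begin{proof}
\textbf{Case 1: $(R2)$ fails.} Let $(D,\ii,\jj)$ have period $d\ge2$. Take $k\in D$, let $f$ be the indicator function of the cyclic subclass of $k$, and let $\si=\ii$. Starting from $k$, the reward is $1$ at the stages $1,1+d,1+2d,\dots$. Let $\theta^n$ be uniform on the first $n$ of them.

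\textbf{Case 2: $(R2)$ holds and $(R1)$ fails.} Exchanging the players if necessary, there are $(i,j),(i',j)\in E_0(k)$ with different transitions. Choose $f$ with $qf(k,i,j)-qf(k,i',j)=1$. Let $(D,\ii,\jj)$ and $(D',\ii',\jj')$ be $0$-classes that contain $k$ and use these two pairs at $k$. Redefine $(\ii,\jj)$ as $(\ii',\jj')$ outside $D$, and let $P$ be its transition matrix.

The set $D\cup D'$ is closed under $P$ and carries $q(\cdot\,|\,k,i',j)$. Under $P$, the class $D$ is accessible from every state of $D'$: follow a path to $k$ in $D'$ until it meets $D$. So $D$ is the only recurrent class of $P$ in $D\cup D'$. It is aperiodic, and its invariant law $\pi$ satisfies $\pi(k)>0$.

Put $F:=f-Pf+\ind_{\{k\}}$. This is the reward vector of $(\ii,\jj)$ when $i'$ replaces $i$ at $k$. Since $\langle\pi,F\rangle=\pi(k)$, there is $T\ge1$ such that $P^{T-1}F\ge c:=\pi(k)/2$ on $D\cup D'$. Let $\si$ follow $\ii$, except that it plays $i'$ at $k$ when the stage is a multiple of $T$. The expected reward at each such stage is at least $c$. Let $\theta^n$ be uniform on $T,2T,\dots,nT$.
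\end{proof}

Assume that $q$ is not rigid, and take the objects of Lemma~\ref{lem:exploit}. First restrict Player~2 to the single action $\jj(\ell)$ at each state $\ell$, and use the reward $g^f$. Then $v=0$, while $v^k_{\theta^n}\ge c$ for all $n$. No family is asymptotically optimal at $k$, and no family of optimal pairs has the required limit at $t=1$. So $(iii)$ and $(iv)$ fail.

Now keep all the actions, and use the reward
\[
g(\ell,i,j):=g^f(\ell,i,j)+M\,\ind_{\{j\ne\jj(\ell)\}},\qquad M>8\|f\| .
\]
We have $g\ge g^f$, with equality when Player~2 follows $\jj$. Hence $\|v_\la\|\le2\la\|f\|$, and $v=0$. The $(i,j)$ entry of the matrix \eqref{eq:shapley} is within $4\la\|f\|$ of $\la M\ind_{\{j\ne\jj(\ell)\}}$. So the column $\jj(\ell)$ strictly dominates all the others, and $y_\la=\jj$ for every $\la$. Therefore $\tau^\theta=\jj$ for every $\theta$, and $\ga^k_{\theta^n}(\si,\tau^{\theta^n})\ge c>v^k$. So $(ii)$ fails. \qed

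\subsection{Games with convergent values}

We prove Theorem~\ref{thm:game}. If an asymptotically optimal family exists at $k$, then $v^k_\theta\to v^k$. Conversely, if $v^k_\theta$ converges, its limit is $v^k$, as the discounted evaluations show. It then suffices to apply the next proposition, with $\ep$ tending to $0$ slowly enough as $\|\theta\|\to0$. The proof combines a penalized minimization in the manner of Ekeland \cite{E} with the argument behind Mills' formula for the derivative of a value \cite{Mi}.

\begin{proposition}
Let $0\le g\le1$ and $0<\ep<1/6$, and let $\theta$ be an evaluation. Suppose that $|v^k_{\theta'}-v^k|\le\ep^2$ for every evaluation $\theta'$ with $\|\theta'\|\le3\|\theta\|$. Then there are strategies $\si,\tau$, each of which guarantees $v^k$ up to $4\ep$ in the $\theta$-game from $k$, such that
\[
|\ga^k_\theta(\si,\tau;t)-tv^k|\le\ep+2\|\theta\|\qquad\forall t\in[0,1].
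\]
\end{proposition}

\begin{proof}
Choose $N$ with $w_N\le\de$, and put $G:=(G_1,\dots,G_N)\in[-1,1]^N$. For $\zeta\in\R^N$ with $\|\zeta\|_1\le1/2$, consider the game with payoff
\[
H_\zeta:=G_\infty+\langle\zeta,G\rangle=\E\Big[\sum_{m\ge1}\theta_m\Big(1+\sum_{m<n\le N}\zeta_n\Big)(g_m-v^k)\Big].
\]
Its weights lie between $\theta_m/2$ and $3\theta_m/2$. After normalization they form an evaluation of norm at most $3\de$. So this game has optimal strategies, and its value satisfies $|W(\zeta)|\le3\ep^2/2$. The function $W$ is $1$-Lipschitz for $\|\cdot\|_1$.

Fix a minimizer $\zeta$ of $W+\ep\|\cdot\|_1$ on the ball of radius $1/2$. Then $\ep\|\zeta\|_1\le W(0)-W(\zeta)\le3\ep^2$. So $\|\zeta\|_1\le3\ep$, and $\zeta$ is interior to the ball. Let $\tau$ be optimal for Player~2 in $H_\zeta$, and let $\Sigma^*$ be the set of optimal strategies of Player~1 in $H_\zeta$. Define
\[
B:=\{G(\si,\tau):\si\in\Sigma^*\}\subset\R^N .
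\]
The set $B$ is compact, since $\Sigma$ is compact and the payoffs are continuous for the product topology. It is convex, since by Kuhn's theorem a mixture of two strategies is equivalent to a strategy in $\Sigma$.

Let $d\in\R^N$. For small $z>0$, let $\si_z$ be optimal in $H_{\zeta+zd}$. By the choice of $\zeta$, $\si_z$ and $\tau$,
\[
W(\zeta)-z\ep\|d\|_1\le W(\zeta+zd)\le H_{\zeta+zd}(\si_z,\tau)\le W(\zeta)+z\langle d,G(\si_z,\tau)\rangle .
\]
The strategy $\si_z$ guarantees $W(\zeta)-2z\|d\|_1$ in $H_\zeta$, so its limit points as $z\to0$ belong to $\Sigma^*$. Hence $\max_{b\in B}\langle d,b\rangle\ge-\ep\|d\|_1$ for every $d$. This means that no hyperplane strictly separates $B$ from the cube $[-\ep,\ep]^N$. The two sets therefore meet: some $\si\in\Sigma^*$ satisfies $\max_{n\le N}|G_n(\si,\tau)|\le\ep$.

The estimate on the cumulated payoffs follows from \eqref{eq:reduce}. Finally, $|H_\zeta-G_\infty|\le3\ep$ and $|W(\zeta)|\le\ep$. So $\si$ and $\tau$ guarantee $v^k$ up to $4\ep$.
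\end{proof}

\subsection{A game in which optimal play does not have constant payoff}

We prove Proposition~\ref{prop:ex}. The states are $a,b,c,c',0^*,1^*$.
\begin{itemize}
\item The states $0^*$ and $1^*$ are absorbing, with rewards $0$ and $1$.
\item At $b$ the reward is $0$ and the next state is $a$. At $c'$ the reward is $0$ and the next state is $c$.
\item At $c$, Player~2 either \emph{waits} (reward $0$, next state $c'$) or \emph{collects} (reward $-1$, next state $a$).
\item At $a$, the rewards and next states are as follows, where Player~1 chooses the row:
\[
\begin{array}{|c|c|c|}\hline
1,\ b&0,\ c&1,\ 0^*\\\hline
0,\ c&0,\ 1^*&1,\ 0^*\\\hline
-1,\ 0^*&-1,\ 0^*&0,\ 0^*\\\hline
\end{array}
\]
\end{itemize}
For any weights, the third row and the third column give $|V^a_m|\le\theta_m$. Moreover $V^b_m=V^a_{m+1}$ and $V^{c'}_m=V^c_{m+1}$, and $V^c_m$ is the infimum of $0$ and of the numbers $V^a_{n+1}-\theta_n$ for $n=m,m+2,\dots$. Hence $v$ vanishes on $\{a,b,c,c'\}$, and $\|v_\theta-v\|\le2\|\theta\|$.

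\paragraph{The evaluations.} We define unnormalized weights, to which Lemma~\ref{lem:path} applies by homogeneity. Fix $N\ge4$ and numbers $2/N\ge d_1>\dots>d_{2N}\ge1/N$. Block $r$ consists of the stages $2N(r-1)<m\le2Nr$. For $r\le2N$, give weight $d_r$ to the last stage of block $r$. For $r\le N$ and $m$ odd in block $r$, define by backward induction
\[
\theta_m:=d_r^2/w_{m+1}.
\]
All other weights are $0$. We have $w_{2N^2+1}\ge1$, so each of these $N^2$ odd stages has weight at most $4/N^2$. Thus $1\le w_1\le8$, and all weights are at most $2/N$.

\paragraph{Optimal play.} We claim that $V^a_m=0$ for every odd $m$. For $m>2N^2$ this follows from $\theta_m=0$. Let $m$ be odd in block $r\le N$, and assume the claim for later odd stages. Then $V^b_{m+1}=0$ and $V^c_{m+1}=-d_r$. So $V^a_m$ is the value of
\[
\begin{pmatrix}\theta_m&-d_r&\theta_m\\-d_r&w_{m+1}&\theta_m\\-\theta_m&-\theta_m&0\end{pmatrix}.
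\]
Since $\theta_mw_{m+1}=d_r^2$, each player guarantees $0$ with the mixed action $(1-z_m,z_m,0)$, where
\[
z_m:=\frac{d_r}{w_{m+1}+d_r}\in\Big[\frac1{9N},\frac2N\Big].
\]
This proves the claim. These optimal mixed actions are unique. Indeed, each player's third action is strictly suboptimal against the opponent's mixed action, and guaranteeing $0$ against the opponent's first two actions then determines $z_m$.

Consider any optimal pair from $a$, and apply Lemma~\ref{lem:path} in the first $N$ blocks. The state $a$ occurs only at odd stages, where the above mixed actions are played. The state $c$ occurs only at even stages. Because $(d_r)$ is strictly decreasing, Player~2 waits there until the last stage of the current block, and then collects. So each of the first $N+1$ blocks starts in $a$ or in $1^*$.

If a block $r\le N$ starts in $a$, the probability of reaching $1^*$ during it is at least
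\[
N\Big(1-\frac2N\Big)^{2N}\frac1{81N^2}\ge\frac{\ep_0}N,\qquad\ep_0:=\frac1{81\cdot256}.
\]
Hence $\mu_{2N^2+1}(1^*)\ge1-e^{-\ep_0}$. By Lemma~\ref{lem:path}, the normalized payoff of the first $2N^2$ stages is
\[
-\frac{w_{2N^2+1}}{w_1}\,\mu_{2N^2+1}(1^*)\le-\frac{1-e^{-\ep_0}}8 .
\]
This is the cumulated payoff at the time $t_N:=1-w_{2N^2+1}/w_1$. Along a subsequence, $t_N$ converges to some $t\in[0,1]$. The cumulated payoffs at $t$ and at $t_N$ differ by at most $|t-t_N|+2/N$. Along this subsequence, the cumulated payoff at time $t$ thus stays bounded away from $tv^a=0$, whichever optimal pairs are chosen. \qed

\end{document}
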